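# The Accuracy of a Flat Histogram for Normalizing Constant Estimation in a Spatial Autologistic Model

Claude

*Autonomous unpublished manuscript*

Contour Monte Carlo estimates a normalizing constant function by adjusting weights until the sampled parameters have a flat histogram. In this article, we ask how accurate the weights are when a run of $T$ steps meets this goal. We study the autologistic model with nonnegative parameters on an arbitrary set of $n$ sites of the square lattice. The run uses fixed weights, single-site Gibbs updates, a parameter grid of spacing $1/n$, and independent initial spins.

When $T$ exceeds a fixed power of $n$, weights with an exactly flat expected histogram exist. Within a crude a priori range, all weights with a roughly flat expected histogram estimate the log-normalizing constant with uniform error $O(n\log\log T/(\log T)^2+\log n)$. No mixing assumption is needed.

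This rate is nearly optimal. If the association parameter ranges up to 0.765 and $\log T\le cn^{1/3}$, there is a connected region on which all such weights have error at least $cn/(\log T)^2$. For the range up to 0.6 used by Liang (2007), we obtain the weaker lower bound $cn/(\log T)^4$ when $\log T\le cn^{1/5}$.

**Key Words:** Contour Monte Carlo; Gibbs sampler; Ising model; Metastability; Random-cluster model; Wang-Landau algorithm.

## 1. INTRODUCTION

Likelihood inference for a spatial autologistic model requires the normalizing constant $\varphi(\alpha,\beta)$ as a function of the field $\alpha$ and the association parameter $\beta$. Liang (2007) estimated this function on an irregular lattice by continuous contour Monte Carlo (CCMC), a descendant of the algorithms of Wang and Landau (2001) and Liang (2006). CCMC mixes Gibbs updates of the spins with Metropolis-Hastings (MH) updates of the parameters. It adjusts a weight function until the parameters are sampled uniformly, and reports the weights as the estimate of $\varphi$. Liang recommended uniformity of the sampled parameters as a diagnostic, and argued that the choice of the underlying sampler matters little. We study what this diagnostic guarantees at a given run length.

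Related questions have been approached from several directions.

- Fort et al. (2015) proved convergence and a central limit theorem for the Wang-Landau algorithm with a fixed target.
- Harris and Kolmogorov (2024) and Guo et al. (2026) bounded the number of draws needed to estimate normalizing constants, given an oracle that supplies the draws.
- Tempering is fast for the mean-field Ising model (Madras and Zheng 2003) and slow for some other targets (Woodard, Schmidler, and Huber 2009; Bhatnagar and Randall 2016).
- A well-initialized Gibbs sampler is effective at low temperature on tori and random regular graphs (Gheissari and Sinclair 2022; Galanis and Štefankovič 2026).

These results do not bound the error of a run that ends long before the chain has mixed on an arbitrary region. For such runs, Huse and Fisher (1986) gave physical arguments that the residual energy of a slowly cooled disordered system decays as a power of $1/\log T$.

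In this article, we show that the worst-case error of flat weights is $n/(\log T)^2$, up to a factor $\log\log T$, in the setting of Section 2 and the ranges of Theorem 2(a). We know of no earlier bound of this kind in either direction. For comparison, cutting the region into squares of side proportional to $\log T$ and treating each exactly (Reeves and Pettitt 2004) guarantees an error $O(n/\log T)$.

The upper bound rests on a one-sided inequality: a nearly stationary distribution of the Gibbs sampler cannot be much more magnetized than the equilibrium distribution at slightly larger parameters. The use of nearly stationary distributions to study slow chains follows Liu et al. (2024). The lower bound uses many frozen squares, coupled in pairs through a perforated lattice at its critical point.

Section 2 describes the sampler and reviews the random-cluster representation. Section 3 proves the upper bound. Section 4 constructs the example. Section 5 concludes with a brief discussion.

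## 2. A BRIEF REVIEW OF THE MODEL AND THE SAMPLER

### 2.1 Flat Weights

Let $D\subset\mathbb Z^2$ have $n$ sites, and let $E$ be its set of nearest-neighbor edges. For $s\in\{-1,1\}^D$ and $\theta=(\alpha,\beta)$, set

$$S_1=\sum_{i\in D}s_i,\qquad S_2=\sum_{ij\in E}s_is_j,\qquad \mu_\theta(s)=\frac{e^{\theta\cdot S(s)}}{\varphi(\theta)}.$$

Fix $a,b>0$. Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $a,b$ and may change from line to line. Let $\Theta$ be the grid $n^{-1}\mathbb Z^2\cap([0,a]\times[0,b])$, and let $K=|\Theta|\le Cn^2$.

A weight function $g:\Theta\to(0,\infty)$ defines the working distribution $\Pi(\theta,s)\propto e^{\theta\cdot S(s)}/g(\theta)$, with marginal $\pi(\theta)\propto\varphi(\theta)/g(\theta)$. A run starts at $\theta=0$ with independent fair spins. Each step makes one of the following moves, with probability $1/2$ each.

(a) **(Spin updating)** Choose a site uniformly and redraw its spin from its conditional distribution under $\mu_\theta$.

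(b) **(Parameter updating)** Propose one of the four adjacent grid points uniformly, and accept by the MH rule for $\Pi$. Proposals outside $\Theta$ are rejected.

The resulting kernel $P$ is reversible for $\Pi$. Define the expected histogram and the error by

$$H(\theta)=\frac1T\sum_{t=0}^{T-1}\Pr(\theta_t=\theta),\qquad \Delta(\theta)=\log\frac{g(\theta)}{g(0)}-\log\frac{\varphi(\theta)}{\varphi(0)},$$

and let $\|\Delta\|=\max_\theta|\Delta(\theta)|$. Recall that $\varphi(0)=2^n$ is known. We consider only weights with $\|\Delta\|\le n^2$; even constant weights have $\|\Delta\|\le Cn$.

We call $g$ **$T$-flat** if $H(\theta)\ge1/(4K)$ for every $\theta$. This holds, for example, if with probability at least $1/2$ every grid point receives at least half its share of the run. If contour Monte Carlo uses a fresh run at each iteration, its mean update vanishes exactly when $H\equiv1/K$.

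The initial distribution is at most $\Pi/\pi(0)$, and $\Pi$ is invariant. Hence, at every time $t$,

$$\Pr(\theta_t=\theta,\ s_t=s)\le e^{-\Delta(\theta)}\mu_\theta(s).\tag{2.1}$$

### 2.2 The Random-Cluster Representation

Let $\lambda=e^{2\beta}-1$. The components of a set $\omega\subset E$ of open edges are called clusters. Following Edwards and Sokal (1988), define

$$\nu(\omega,s)\propto\lambda^{|\omega|}e^{\alpha S_1(s)}I(s\text{ is constant on each cluster of }\omega).$$

The spin marginal is $\mu_\theta$. Given $\omega$, the clusters have independent spins, and a cluster of size $x$ has mean spin $\tanh\alpha x$.

Under the marginal distribution of $\omega$, the conditional odds that an edge $e$ is open equal $\lambda$ if its ends are connected in $\omega\setminus e$. If its ends lie in distinct clusters of sizes $x$ and $y$, the odds are

$$\lambda\,(1+\tanh\alpha x\,\tanh\alpha y)/2.\tag{2.2}$$

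For $\alpha\ge0$, the odds increase with $\omega$. The *edge sampler* repeatedly redraws a uniformly chosen edge with these odds.

We use the polynomial mixing theorem of Feng, Guo, and Wang (2023), which extends Guo and Jerrum (2018): uniformly over $D$, $0\le\alpha\le a+1$ and $0.1\le\beta\le b+1$, the edge sampler is within total variation distance $n^{-2}$ of equilibrium after $n^C$ steps from any state. Their edge-flipping chain and the edge sampler have transition probabilities, and thus spectral gaps, within constant factors of each other.

## 3. AN UPPER BOUND FOR THE ERROR

**Theorem 1.** *There is a constant $C$ such that, for every $D$ with $n$ sites and every $T\ge n^C$, some weight function has $H\equiv1/K$, and every $T$-flat weight function satisfies*

$$\|\Delta\|\le C\,\frac{n\log\log T}{(\log T)^2}+C\log n.$$

### 3.1 Consequences of a Flat Histogram

Write the time-averaged distribution of the run as $H(\theta)f_\theta(s)\mu_\theta(s)$, where $f_\theta$ is a probability density with respect to $\mu_\theta$. Take $f_\theta=1$ if $H(\theta)=0$. Let $\bar S(\theta)$ be the mean of $S$ under $f_\theta\mu_\theta$, and let $z=H/\pi$. With $s^A$ denoting $s$ reversed on $A$, define

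$$\mathcal E_\theta(u)=\sum_{v\in D}\sum_s\mu_\theta(s)\{u(s^v)-u(s)\}^2 .$$

**Lemma 1.** *Let $T\ge n^7$.*

*(a) If $H(\theta)\ge1/(4K)$, then $\mathcal E_\theta(\sqrt{f_\theta})\le Cn^5/T$.*

*(b) Let $\theta,\theta'$ be adjacent, and suppose that $H\ge1/(4K)$ at whichever has the smaller value of $\pi$. Then $|\log z(\theta')-\log z(\theta)|\le5$, and*

$$\log\frac{H(\theta')g(\theta')}{H(\theta)g(\theta)}\ge(\theta'-\theta)\cdot\bar S(\theta)-\frac1n.\tag{3.1}$$

**Proof:** We begin with a standard entropy calculation (Miclo 1997). Let $h_t$ be the density of the state at time $t$ with respect to $\Pi$, and let $J_t=\sum\Pi h_t\log h_t$. Then $J_t\ge0$ and $J_0=-\log\pi(0)\le2n^2$. Relative entropy dominates squared Hellinger distance, so

$$J_t-J_{t+1}=\sum_{x,y}\Pi(x)P(x,y)h_t(x)\log\frac{h_t(x)}{h_{t+1}(y)}\ge\sum_{x,y}\Pi(y)P(y,x)\Big\{\sqrt{h_t(x)}-\sqrt{h_{t+1}(y)}\Big\}^2.$$

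The sum over $x$ is at least the variance of $\sqrt{h_t}$ under $P(y,\cdot)$. This variance is at least $P(y,y)\sum_xP(y,x)\{\sqrt{h_t(x)}-\sqrt{h_t(y)}\}^2$, and $P(y,y)\ge c$. Average over $t$ and use convexity. The averaged density $h(\theta,s)=z(\theta)f_\theta(s)$ satisfies

$$\sum_{x,y}\Pi(x)P(x,y)\Big\{\sqrt{h(x)}-\sqrt{h(y)}\Big\}^2\le Cn^2/T.\tag{3.2}$$

Each single-spin reversal has probability at least $c/n$, which gives (a).

For (b), note that $e^{-4}\le\mu_{\theta'}/\mu_\theta\le e^4$. Suppose first that $\pi(\theta)\le\pi(\theta')$, and put $q=z(\theta')/z(\theta)$. The parameter moves in (3.2) give

$$\big\|\sqrt{f_\theta}-\sqrt{qf_{\theta'}}\big\|\le Cn^{-3/2}$$

in both $L^2(\mu_\theta)$ and $L^2(\mu_{\theta'})$. Comparing the norms of the two functions in each space, we obtain

$$\log q=\log E_{\mu_{\theta'}}f_\theta+O(n^{-3/2}),\qquad -\log q=\log E_{\mu_\theta}f_{\theta'}+O(n^{-3/2}).$$

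Thus the first relation holds for either order of the pair, and $|\log q|\le5$. By Jensen's inequality,

$$\log E_{\mu_{\theta'}}f_\theta\ge(\theta'-\theta)\cdot\bar S(\theta)-\log\{\varphi(\theta')/\varphi(\theta)\}.$$

Since $z\varphi\propto Hg$, (3.1) follows. □

### 3.2 Reversing a Cluster One Site at a Time

We next compare cluster reversals with single-spin reversals. This is a canonical path argument in the tradition of Jerrum and Sinclair (1993) and Martinelli (1999). It requires an ordering of the cluster in which every initial segment has a short boundary.

For a finite set $X\subset\mathbb Z^2$, let $\partial_X(U)$ count the lattice edges with exactly one end in $U$ and at least one end in $X$. This function is subadditive under unions.

**Lemma 2.** *There is an increasing sequence of sets $U$, starting at $\emptyset$, adding at most one site at a time, and ending at a superset of $X$, such that*

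$$\partial_X(U)\le C\big(1+\sqrt{|X\cap U|}\big).$$

*Each $U$ is a union of at most four rectangles inside the smallest rectangle $R_0$ containing $X$ and its neighbors.*

**Proof:** We construct rectangles $R_0\supset R_1\supset\cdots$. Write $N_i=|X\cap R_i|$, and stop when $N_i<8$.

Given $R_i$, let $x^-$ be the first column with at least $N_i/8$ points of $X\cap R_i$ on it or to its left. Define $x^+$ symmetrically from the right, and define rows $y^\pm$ likewise. The rectangle $[x^-,x^+]\times[y^-,y^+]$ contains more than $N_i/2$ points, so it has more than $\sqrt{N_i/2}$ columns or rows. Suppose these are columns.

Each cut between two consecutive such columns leaves at least $N_i/8$ points on both sides. At most $2N_i$ horizontal edges inside $R_i$ touch $X$. Hence one of these cuts crosses at most $C\sqrt{N_i}$ of them.

Split $R_i$ along this cut. Let $R_{i+1}$ be the part that inherits fewer of the edges counted by $\partial_X(R_i)$ per point of $X$. Then $N_i/8\le N_{i+1}\le7N_i/8$, and

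$$\frac{\partial_X(R_{i+1})}{N_{i+1}}\le\frac{\partial_X(R_i)}{N_i}+\frac C{\sqrt{N_{i+1}}}.$$

Since $\partial_X(R_0)=0$, summing a geometric series gives $\partial_X(R_i)\le C\sqrt{N_i}$.

Append the empty set to the list of rectangles. It remains to grow $R_{i+1}$ into $R_i$. Call a vertical cut of $R_i$ light if it crosses at most $\sqrt{N_i}$ edges touching $X$. At most $2\sqrt{N_i}$ cuts are not light, so the light cuts divide $R_i$ into strips of width at most $2\sqrt{N_i}+1$.

List the sites strip by strip, and row by row within each strip. Every initial segment $V$ is a union of at most three rectangles, and $\partial_X(V)\le\partial_X(R_i)+C\sqrt{N_i}$. Take $U=R_{i+1}\cup V$. Then $\partial_X(U)\le C\sqrt{N_i}$, and either $N_i<8$ or $|X\cap U|\ge N_i/8$. □

Call a cluster *small* if it has fewer than $r$ sites. For a function $u$ of the spins, define

$$\mathcal F_r(u)=\sum_{\omega,s}\nu(\omega,s)\sum_{X}\{u(s^X)-u(s)\}^2,$$

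where $X$ ranges over the small clusters of $\omega$ with spin $-1$.

**Lemma 3.** *For $\theta\in[0,a]\times(0,b]$,*

$$\mathcal F_r(u)\le n^C\Big(\max_{0\le j<r}e^{C\sqrt j-2\alpha j}\Big)\mathcal E_\theta(u).$$

**Proof:** Reverse $X$ in the order of Lemma 2. By the Cauchy-Schwarz inequality, the squared change in $u$ is at most $n$ times the sum of the squared single-site changes.

Consider the step at which $A=X\cap U$ has been reversed and $v\in X$ is next. Let $F$ be the set of open edges of $X$ crossing the boundary of $U$. Put $\omega'=\omega\setminus F$ and $s'=s^A$. Then

$$\nu(\omega,s)=\lambda^{|F|}e^{-2\alpha|A|}\nu(\omega',s').$$

Fix $(\omega',s',U,v)$. The set $F$ determines the original term: $\omega=\omega'\cup F$, the set $X$ is the cluster of $v$ in $\omega$, and $s$ is $s'$ with $X$ set to $-1$.

To sum over $F$, mark each edge of $E\setminus\omega'$ that crosses the boundary of $U$, independently with probability $\lambda/(1+\lambda)$. Consider the event that the marked edges touching $X$ are exactly those of $F$. On this event, $X$ is the cluster of $v$ after the marked edges are added to $\omega'$. The events for different $F$ are therefore disjoint. Each has probability at least $\lambda^{|F|}e^{-2\beta\partial_X(U)}$. By Lemma 2,

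$$\sum_F\lambda^{|F|}e^{-2\alpha|A|}\le C\max_{0\le j<r}e^{C\sqrt j-2\alpha j}.$$

Since $X$ is connected, the rectangles forming $U$ lie within distance $n$ of $v$. There are thus at most $n^C$ choices of $U$ for each $v$. Summing over $U,\omega',s',v$ completes the proof. □

### 3.3 Nearly Stationary Distributions

**Lemma 4.** *Let $\theta\in[0,a]\times[0,b]$, and let $f$ be any probability density with respect to $\mu_\theta$. Let $\bar S$ be the mean of $S$ under $f\mu_\theta$, and let $\mathcal E=\mathcal E_\theta(\sqrt f)$.*

*(a) If $\beta\le0.1$ or $\alpha\ge a/2$, then $\|\bar S-\nabla\log\varphi(\theta)\|_\infty\le1+n^C\sqrt{\mathcal E}$.*

*(b) If $\beta\ge0.1$, $r\ge3$ and $\kappa=(\log r)/r$, then*

$$\bar S_1\le\partial_\alpha\log\varphi(\alpha+\kappa,\beta+\kappa)+\frac{2n}{r^2}+1+n^Ce^{C\sqrt r}\sqrt{\mathcal E}.$$

**Proof:** For $\beta\le0.1$, Dobrushin's condition $4\tanh\beta<1$ gives $\operatorname{var}_{\mu_\theta}\sqrt f\le C\mathcal E$. Hence $E_{\mu_\theta}|f-1|\le C\sqrt{\mathcal E}$, which proves (a) in this case. Assume from now on that $\beta\ge0.1$.

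We use two kinds of kernels, both reversible for $\nu$.

- $Q_e$ jointly redraws, from their conditional distribution, the edge $e$ and the spins of the small clusters of $\omega\setminus e$ that contain an end of $e$.
- $Q_v$ redraws the spin of the cluster of the site $v$, if that cluster is small.

For either kind of kernel $Q$, and any function $u$ of the spins,

$$\sum_{x,y}\nu(x)Q(x,y)\{u(x)-u(y)\}^2\le2(1+\lambda)\mathcal F_r(u).\tag{3.3}$$

Indeed, the left side is twice the mean conditional variance of $u$. Each state with $e$ open has the same spins as a state with $e$ closed, and $\lambda$ times its mass. Restricting to closed states therefore loses at most a factor $1+\lambda$. On the closed states, the redrawn cluster spins are independent. Apply the Efron-Stein inequality, and bound each two-point variance by the probability of spin $-1$ times the squared difference. This last bound also handles $Q_v$.

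By (3.3) and the Cauchy-Schwarz inequality, one application of $Q$ moves $f\nu$ by at most $C\mathcal F_r(\sqrt f)^{1/2}$ in total variation. Now start from $f\nu$, apply $Q_e$ at $n^C$ uniformly chosen edges, and finish with one or two kernels $Q_v$. Markov kernels contract total variation, so the total displacement is at most

$$n^C\mathcal F_r(\sqrt f)^{1/2}.\tag{3.4}$$

For (a), take $r=n+1$. The edges then evolve exactly as the edge sampler at $\theta$. After the final kernel $Q_v$, or $Q_vQ_w$, the mean of $s_v$, or $s_vs_w$, is within $2n^{-2}$ of its equilibrium value. Since $\alpha\ge a/2$, the maximum in Lemma 3 is bounded. Summing over sites and edges proves (a).

For (b), write $\alpha'=\alpha+\kappa$ and $\lambda'=e^{2(\beta+\kappa)}-1$. Under $Q_e$, the odds of opening an edge between distinct clusters of sizes $x,y$ are $\lambda(1+t_xt_y)/2$. Here $t_x=\tanh\alpha x$ for a small cluster, and $t_x$ is the current spin otherwise. In both cases,

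$$|t_x|\le\frac{\tanh\alpha'x}{\tanh(\log r)}.$$

Moreover, $\lambda'/\lambda\ge e^{2\kappa}\ge\tanh^{-2}(\log r)$, because $\kappa\ge2/(r^2-1)$. The odds are therefore at most those in (2.2) at $(\alpha+\kappa,\beta+\kappa)$. The same comparison holds when the ends of $e$ are already connected.

We can thus couple our process with the edge sampler $\omega'_t$ at these larger parameters, started with all edges open, so that $\omega_t\subset\omega'_t$ at all times. After the final $Q_v$, the conditional mean of $s_v$ is at most $\tanh(\alpha'x')+2/r^2$, where $x'$ is the size of the cluster of $v$ in $\omega'_t$. In equilibrium, $\tanh(\alpha'x')$ has mean $E_{\mu_{(\alpha+\kappa,\beta+\kappa)}}s_v$. Sum over $v$, and apply (3.4) and Lemma 3. □

### 3.4 Proof of Theorem 1

*Accuracy.* Let $g$ be $T$-flat. By (2.1), $\Delta(\theta)\le\log(4K)$, so it remains to bound $\Delta$ from below.

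Choose $r=c(\log T)^2$ with $c$ small. For $T\ge n^C$, Lemma 1(a) makes the terms involving $\mathcal E$ in Lemma 4 at most 1 when $f=f_\theta$. Let $a'$ be the largest grid value of $\alpha$. Sum (3.1) along the path

$$(0,0)\longrightarrow(a',0)\longrightarrow(a',\beta)\longrightarrow(\alpha,\beta)=\theta .$$

Along a coordinate line, the corresponding derivative of $\log\varphi$ is monotone and bounded by $2n$. Its Riemann sums of mesh $1/n$ therefore have error $O(1)$.

By Lemma 4(a), the first two segments contribute at least $\log\{\varphi(a',\beta)/\varphi(0)\}-C$. If $\beta\le0.1$, the third segment is treated in the same way. Otherwise, since $\alpha$ decreases along it, Lemma 4(b) shows that it contributes at least

$$\log\frac{\varphi(\alpha+\kappa,\beta+\kappa)}{\varphi(a'+\kappa,\beta+\kappa)}-C\Big(1+\frac n{r^2}\Big)\ge\log\frac{\varphi(\alpha,\beta)}{\varphi(a',\beta)}-C(1+n\kappa).$$

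Also $H(\theta)/H(0)\le4K$. Hence $\Delta(\theta)\ge-C(n\kappa+\log n)$, which is the stated bound.

*Existence.* Regard $(\Delta(\theta))_{\theta\ne0}$ as a point of the cube $[-n^2,n^2]^{K-1}$. Map it to $\Delta+H-1/K$, truncated to the cube. This map is continuous, so it has a fixed point by Brouwer's theorem.

By (2.1), no coordinate of the fixed point equals $n^2$. Thus $H(\theta)\le1/K$ for $\theta\ne0$, with equality unless $\Delta(\theta)=-n^2$. In particular, $H(0)\ge1/K$.

Suppose that some $\theta$ has $\Delta(\theta)=-n^2$, and take a shortest grid path from 0 to such a point. Lemma 1(b) applies to every step, giving $\log\{z(\theta)/z(0)\}\ge-Cn$. But this logarithm equals $\Delta(\theta)+\log\{H(\theta)/H(0)\}\le-n^2+\log K$, a contradiction. Therefore $H\equiv1/K$. □

## 4. AN EXAMPLE WITH A NEARLY MATCHING ERROR

Let $\beta_0\approx0.7643$ solve $\tanh^2\beta_0=\sqrt2-1$.

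**Theorem 2.** *There are constants $c,C$ for which the following statements hold for all large $n$.*

*(a) If $b\ge\beta_0$ and $n^C\le T\le\exp(cn^{1/3})$, there is a connected set $D$ of $n$ sites on which every $T$-flat weight function has $\|\Delta\|\ge cn/(\log T)^2$.*

*(b) If $b>\frac12\log3\approx0.549$ and $n^C\le T\le\exp(cn^{1/5})$, the same holds with the bound $\|\Delta\|\ge cn/(\log T)^4$.*

### 4.1 Boxes and Links

In this subsection, $\alpha=0$. We use the FKG inequality, the domain Markov property, and the comparison inequalities for random-cluster measures (Grimmett 2006, chaps. 3–4). We also use three results on the square lattice, where the critical coupling satisfies $\tanh\beta_c=\sqrt2-1$.

(i) In independent bond percolation with $p>1/2$, dual connection probabilities decay exponentially. Moreover, the corner of a quadrant lies on an infinite open path within the quadrant with positive probability (Grimmett 1999, chaps. 5 and 11).

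(ii) In the random-cluster model at $\beta_c$, crossing probabilities of rectangles of fixed aspect ratio lie in $[c,1-c]$, uniformly in size and boundary condition (Duminil-Copin, Hongler, and Nolin 2011).

(iii) At coupling $J<\beta_c$, the infinite-volume two-point function decays along an axis at the exponential rate $\tau(J)=-\log\tanh J-2J$ (see Beffara and Duminil-Copin 2012).

Fix $\beta_1$ with $\frac12\log3<\beta_1<\min(b,\beta_0)$. By (2.2), for $\beta\ge\beta_1$ the open edges dominate independent percolation with $p=\tanh\beta_1>1/2$, even after conditioning on other edges.

A *box* is a square of side $\ell$, a large multiple of 9. Its *label* $\eta$ is $+1$ if paths of plus spins cross it in both directions, $-1$ if paths of minus spins do, and 0 otherwise. The label is odd and increasing in $s$. Call a configuration *robust* if its label is nonzero and cannot be changed by reversing one spin.

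Divide the box into nine horizontal strips and nine vertical strips of equal width. Let $G$ be the event that every strip has a lengthwise open crossing. By (i), $\Pr(G^c)\le e^{-c\ell}$. On $G$, the crossings belong to one cluster, which we call the *main cluster*. Its spin equals $\eta$, and the configuration is robust.

Any open path of diameter at least $\ell/3$ in the box meets the main cluster. By the quadrant statement in (i), each site $v$ of the box therefore satisfies

$$E(\eta s_v)=\Pr(G,\ v\in\text{main cluster})+O(e^{-c\ell})\ge c.\tag{4.1}$$

A *unit* consists of two boxes side by side, joined by a link of $O(\ell^2)$ sites. Let $R(\beta)=E(\eta\eta')$ be the correlation of the two labels in an isolated unit.

**Lemma 5.** *Fix $0<\epsilon<0.1$. For large $\ell$, there is a unit whose link touches at most $\epsilon\ell+1$ sites of each box, and there are $\beta_-<\beta_+$ in $[\beta_1,b]$ with*

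$$\beta_+-\beta_-\le\epsilon/\ell,\qquad R(\beta_+)-R(\beta_-)\ge\delta.$$

*Here $\delta=c_\epsilon$ in case (a) and $\delta=c_\epsilon/\ell$ in case (b), with $c_\epsilon>0$.*

**Proof:** In case (b), let the link be one site, adjacent to a site $v$ of the first box and to its mirror image in the second. Summing out this site gives $R(\beta)=\tanh^2\beta\,\{E(\eta s_v)\}^2$, with the expectation taken in an isolated box. The probability in (4.1) is nondecreasing in $\beta$, so $R(b)-R(\beta_1)\ge c$. Divide $[\beta_1,b]$ into $O(\ell/\epsilon)$ intervals of length at most $\epsilon/\ell$, and choose the one with the largest increment.

In case (a), we use the narrow critical window of the planar model; compare Duminil-Copin, Garban, and Pete (2014). Let $m=\lfloor\epsilon\ell\rfloor$. Take the grid graph $[0,6m]\times[0,m]$, and join each vertex of its two end columns to the neighboring box by a horizontal edge. Insert a new site in the middle of each edge outside the boxes. The resulting unit is an induced subgraph of $\mathbb Z^2$.

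Summing out the inserted sites restores the grid graph, with coupling $J$ given by $\tanh J=\tanh^2\beta$. This coupling is critical at $\beta=\beta_0$. In the random-cluster model of the reduced graph, $R(\beta)$ differs by $O(e^{-c\ell})$ from the probability that both main clusters exist and are joined.

At $\beta_0$, the link has a lengthwise crossing with probability at least $c$, by (ii). Given the edges of the link, both ends of a chosen crossing are joined to the main clusters with probability at least $c$, by (i). Hence $R(\beta_0)\ge c$.

For $\beta_1\le\beta<\beta_0$, let $M$ be the event that the middle rectangle $[2m,4m]\times[0,m]$ has a lengthwise crossing. Let $p_M$ be its probability under the infinite-volume free measure at coupling $J$. Glue $j$ overlapping such rectangles with vertical crossings of their overlaps, and open the two end columns. By the FKG inequality, the two-point function at distance $(j+1)m$ is at least $c^{2m}p_M^{2j}$. Letting $j\to\infty$ in (iii) gives $p_M\le e^{-\tau(J)m/2}$.

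Now return to the unit. Let $N$ be the event that neither end square of the link has a horizontal crossing. By (ii) and monotonicity, $\Pr(N\mid M)\ge c$. On $N$, the clusters that meet the boxes avoid the middle rectangle. Given these clusters, the remaining edges have a free random-cluster distribution on a subgraph of the link. Thus $\Pr(M\cap N)\le p_M$. Since $\tau(J)\ge c(\beta_0-\beta)$,

$$R(\beta)\le Ce^{-c(\beta_0-\beta)m}+Ce^{-c\ell}.$$

For a large constant $A$ depending on $\epsilon$, we obtain $R(\beta_0)-R(\beta_0-A/\ell)\ge c$. Divide this interval into $\lceil A/\epsilon\rceil$ equal parts, and choose the one with the largest increment. □

### 4.2 Proof of Theorem 2

Take $\ell=9\lceil C_1\log T\rceil$. The small constant $\epsilon$ and the large constant $C_1$ are chosen in Step 2. Place $k\asymp n/\ell^2$ units in a row, and join consecutive units by horizontal paths of $2\ell+1$ sites. Use the remaining sites, of which we reserve at least $\ell+1$, for a path attached to the last box. This is the region $D$.

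We show that accurate weights force the labels to track $\theta$, although the labels are frozen in a small window of parameters.

*Step 1: The labels identify the parameter.* In both cases $\ell^2/n=o(\delta)$, and $R$ has Lipschitz constant at most $C\ell^2$. After reducing $\delta$ by a constant factor, we may therefore take grid values $\beta_-<\beta_*<\beta_+$ with

$$|R(\beta_\pm)-R(\beta_*)|\ge\delta.$$

Set $\alpha_0=c_0\delta/\ell^2$, $W=\Theta\cap([0,\alpha_0]\times[\beta_-,\beta_+])$, and $\theta_*=(0,\beta_*)$. Let $\partial W$ consist of the top row, bottom row, and right column of $W$.

Let $y(\theta)=(E\eta,E\eta\eta')$ for an isolated unit. Expanding the factor $e^{\alpha S_1}$ gives, for $\theta\in W$,

$$y_1(\theta)=\alpha E_{(0,\beta)}(\eta S_1)+O(c_0^2\delta^2),\qquad y_2(\theta)=R(\beta)+O(c_0\delta).$$

By (4.1) and the FKG inequality, $E_{(0,\beta)}(\eta S_1)\ge c\ell^2$. Also $y_1(\theta_*)=0$, and the right column has $\alpha\ge\alpha_0/2$. For small $c_0$, there is consequently $\gamma=c\delta$ such that

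$$\|y(\theta)-y(\theta_*)\|_\infty\ge5\gamma\qquad(\theta\in\partial W).\tag{4.2}$$

*Step 2: Most labels are frozen in $W$.* For each box, define a comparison Gibbs sampler on that box alone. It has coupling $\beta_-$ and field $-\alpha_0-4\epsilon/\ell$, with an additional field $-b$ at each site that has a neighbor outside the box. Drive it with the same update times, sites, and uniform variables as the run.

While $\theta_t\in W$, the local field in the run is at least the comparison field for the same box configuration. If the two processes start together, the run therefore dominates the comparison process until it leaves $W$. This holds however $\theta_t$ moves within $W$. The same statement applies after all signs are reversed.

Two distributions on the box have densities between $e^{-C(1+\epsilon\ell)}$ and $e^{C(1+\epsilon\ell)}$ with respect to the isolated box at $(0,\beta_-)$, where $C$ does not depend on $\epsilon$:

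- the stationary distribution $\tilde\mu$ of the comparison sampler;
- the conditional distribution under $\mu_\theta$, for $\theta\in W$, given any outside spins.

Call a box configuration with label $+1$ *stable* if the comparison sampler started there keeps this label for $T$ steps with probability at least $1-T^{-2}$. Call a configuration with label $-1$ stable if its negative is stable. All other configurations are unstable.

The label can change only from a nonrobust configuration. By stationarity and Markov's inequality, the unstable configurations with label $+1$ have $\tilde\mu$-mass at most $T^3\tilde\mu(\text{not robust})$. It follows that, under $\mu_\theta$ and given any outside spins, a box is unstable with probability at most $CT^3e^{-c\ell+C\epsilon\ell}$. Choose $\epsilon$ small and then $C_1$ large, so that this is at most $e^{-c\ell/2}$.

Take a union bound over the $2k$ boxes and $T$ starting times. Except on an event of probability at most $2k/T$, every box that is stable at a time when $\theta_t\in W$ keeps its label until the run leaves $W$ or ends.

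*Step 3: Accurate weights produce typical labels.* Let $Y(s)$ be the average of $(\eta,\eta\eta')$ over the $k$ units. For $\theta\in W$, call $s$ *typical for $\theta$* if $\|Y(s)-y(\theta)\|_\infty\le\gamma$ and at most $\gamma k$ boxes are unstable.

Condition on the middle spin of each joining path and the $(\ell+1)$st spin of the final path. The units are then independent. Summing out one path site replaces a transmitted field $x$ by $\operatorname{artanh}\{\tanh\beta\tanh(\alpha+x)\}$, whose absolute value is at most $(\alpha+|x|)\tanh\beta$. Each path therefore acts on a unit as a single-site field of size at most $\ell\alpha_0+b\tanh^\ell b=o(\delta)$. Thus each unit has conditional mean within $o(\gamma)$ of $y(\theta)$.

Apply Hoeffding's inequality to $Y$. Apply it also to the number of unstable boxes, conditioning instead on all spins outside the boxes. We obtain

$$\mu_\theta(s\text{ is not typical for }\theta)\le Ce^{-c\delta^2k}.$$

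By (2.1), the probability that the run ever has $\theta_t\in W$ with $s_t$ not typical for $\theta_t$ is at most $CTKe^{\|\Delta\|-c\delta^2k}$.

*Step 4: Conclusion.* Suppose that the run reaches $\theta_*$, and that neither exceptional event in Steps 2 and 3 occurs. It starts outside $W$, so before reaching $\theta_*$ it makes a last visit to some $\theta\in\partial W$. Between this visit and its arrival at $\theta_*$, it stays in $W$.

At most $\gamma k$ boxes change their labels during this period, so each coordinate of $Y$ changes by at most $2\gamma$. Typicality at both ends gives $\|y(\theta)-y(\theta_*)\|_\infty\le4\gamma$, contrary to (4.2). Hence

$$H(\theta_*)\le2k/T+CTKe^{\|\Delta\|-c\delta^2k}.$$

If $g$ is $T$-flat and $T\ge n^C$, it follows that

$$\|\Delta\|\ge c\delta^2k-C\log T.$$

We have $\delta^2k\asymp n/(\log T)^2$ in case (a), and $\delta^2k\asymp n/(\log T)^4$ in case (b). In the stated ranges, the first term is at least twice the second. □

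## 5. DISCUSSION

A flat histogram gives a guarantee on every subset of the square lattice, including at parameters where the Gibbs sampler has not mixed. The guarantee improves only logarithmically with the run length, and Theorem 2 shows that this is unavoidable. On the regions of that theorem, the exact function $\varphi$ fails the diagnostic, while some inaccurate weight function gives an exactly flat expected histogram. Three points delimit these conclusions.

*The weight updating rule.* The theorems apply to any fixed weights, however they were obtained. They do not describe the trajectory of the CCMC recursion, whose weights change during the run. Kernel smoothing and interpolation have been replaced here by a fine grid.

*The underlying sampler.* The lower bound concerns single-site updates, and does not show that estimating $\varphi$ is hard. Jerrum and Sinclair (1993) approximate $\varphi$ in polynomial time using a different Markov chain.

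*The remaining gaps.* We have not removed the factor $\log\log T$ from Theorem 1. For $\frac12\log3<b<\beta_0$, which includes Liang's value 0.6, our bounds place the worst-case exponent of $\log T$ between 2 and 4.
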